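# Unbiasedness of generalized splitting via frozen points

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Botev and Kroese that generalized splitting estimates a rare-event probability, and the variance of that estimate, without bias. The assumptions are theirs: the levels, the mean splitting factors and the Markov kernels are fixed before the run, each kernel preserves the conditional distribution above its level, and the variance estimate uses at least two initial points. In the proof, a point that misses a level is frozen instead of discarded. The output is unchanged, but every point now has the original, unconditioned distribution, so the estimator is unbiased for the same reason as crude Monte Carlo. The argument also shows that, for given levels and splitting parameters, no admissible kernels give a larger variance than kernels that never move.

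**Keywords** Generalized splitting · Rare-event probability estimation · Unbiasedness · Stationary distribution · Branching process · Fixed splitting

## 1 Introduction

The splitting method, which goes back to Kahn and Harris (1951), reaches a rare event by multiplying the samples that approach it and discarding the others. The *Generalized Splitting* (GS) algorithm of Botev and Kroese (2012) applies this idea to static probabilities

$$\ell=\ell(\gamma)=\mathbb P_f(S(\mathbf X)\ge\gamma), \tag{1}$$

where $\mathbf X$ has density $f$ with respect to a base measure $\mu$ and $S$ is a real-valued measurable function. Their main theorem (Proposition 3.1 of that paper) states that a single run gives an unbiased estimate of $\ell$ and an unbiased estimate of its variance, however slowly the Markov chains in the algorithm mix.

The original proof integrates a product of survival indicators against the joint density of the states on a line of descent. Botev et al. (2013) and L'Ecuyer et al. (2018) treat a constant integer splitting factor by working with the distribution of a point conditional on its survival; see also Botev and L'Ecuyer (2020, Lemma 1). Related algorithms with a fixed population size are handled by Feynman–Kac methods (Del Moral 2004; Dau and Chopin 2022). All of these arguments follow a distribution that changes from level to level.

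Our aim is to prove the full theorem, including random splitting factors and the variance estimate, with a distribution that does not change. We keep the points that GS would discard and let them produce copies of themselves. This has three effects. First, the family tree no longer depends on the positions of the points. Second, survival through all the levels can be read from the final position alone. Third, every point in the tree has density $f$. It then remains only to count the leaves.

Both devices used here have precedents. Dean and Dupuis (2009) prove unbiasedness of splitting for dynamic models by passing to a "fully branching" algorithm, in which every particle splits in every generation and the offspring numbers can be drawn in advance. The extension of a level kernel by the identity outside its level set, which preserves the unconditioned distribution, appears in Cérou et al. (2012); see also Cérou and Guyader (2016, Sect. 2.1). In those two papers it enters a Feynman–Kac formula that retains the survival indicators. Our contribution is the observation that the two devices together remove both the indicators and the conditional distributions from the analysis of GS. We are not aware of an earlier proof of the theorem along these lines. The final step, for the variance, is the same as that of Botev and Kroese.

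Section 2 recalls the algorithm. Section 3 gives the proof, which uses none of the results cited above, together with an example and a variance bound. Section 4 compares the proof with the earlier ones, and Sect. 5 concludes.

## 2 Generalized splitting for static simulation

Fix levels $\gamma_1\le\cdots\le\gamma_T=\gamma$ and put $A_t=\{\mathbf x:S(\mathbf x)\ge\gamma_t\}$, so that

$$A_1\supseteq A_2\supseteq\cdots\supseteq A_T,\qquad \ell=\mathbb P_f(\mathbf X\in A_T).$$

For $t<T$, let $\kappa_t$ be a Markov kernel with stationary density $f_t(\mathbf x)=f(\mathbf x)I\{\mathbf x\in A_t\}/\ell(\gamma_t)$, and let $\kappa_t^j$ be its $j$-step kernel. Stationarity, multiplied through by $\ell(\gamma_t)$, says that

$$\int_{A_t}\kappa_t^j(B\mid\mathbf x)\,f(\mathbf x)\,\mu(d\mathbf x)=\mathbb P_f(\mathbf X\in B\cap A_t) \tag{2}$$

for all $j\ge1$ and all measurable $B$. (If $\ell(\gamma_t)=0$, any kernel satisfies (2).) Nothing else is assumed about the kernels.

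Fix also numbers $\varrho_1,\ldots,\varrho_T\in(0,1]$ and a positive integer $M$, and put $N_0=M\varrho_1$. Botev and Kroese take $M=\lfloor N/\varrho_1\rfloor$ for a nominal sample size $N$. If the inputs come from an independent pilot run, everything below holds conditionally on that run. Points are always counted with multiplicity.

**Algorithm 2.1** (GS algorithm of Botev and Kroese 2012)

1. *Initialization.* Let generation 1 consist of $M$ independent points with density $f$, called *roots*. Set $t=1$.

2. *Selection.* Discard the points of generation $t$ that lie outside $A_t$. Let $N_t$ be the number of points left, possibly zero. If $t=T$, go to Step 4.

3. *Markov chain sampling.* Each remaining point $\mathbf X$ draws its own independent *splitting factor* $s$, equal to $\lfloor1/\varrho_{t+1}\rfloor$ plus a Bernoulli variable chosen so that $\mathbb E[s]=1/\varrho_{t+1}$. It then runs its own independent chain for $s$ steps:
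$$\mathbf Y_0=\mathbf X,\qquad \mathbf Y_j\sim\kappa_t(\cdot\mid\mathbf Y_{j-1}),\quad j=1,\ldots,s.$$
The states $\mathbf Y_1,\ldots,\mathbf Y_s$ are the *children* of $\mathbf X$. All the children together form generation $t+1$. Increase $t$ by one and return to Step 2.

4. *Final estimators.* Let $O_i$ be the number of remaining points in the family of the $i$-th root, so that $N_T=O_1+\cdots+O_M$. Return
$$\widehat\ell=\frac{N_T}{N_0}\prod_{t=1}^T\varrho_t \tag{3}$$
and
$$\widehat V=\frac{\prod_{t=1}^T\varrho_t^2}{N_0(N_0-\varrho_1)}\sum_{i=1}^{M}\Big(O_i-\frac{\varrho_1}{N_0}N_T\Big)^2. \tag{4}$$

Formula (4) is defined only for $M\ge2$.

## 3 Unbiasedness via frozen points

Write $w=\varrho_2\cdots\varrho_T$, with $w=1$ if $T=1$.

**Proposition 3.1** (Unbiasedness; Botev and Kroese 2012) *In the setting of Sect. 2, $\mathbb E[\widehat\ell\,]=\ell$. If $M\ge2$, then also $\mathbb E[\widehat V]=\mathrm{Var}(\widehat\ell\,)$.*

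*Proof* Run the algorithm without discarding anything. Instead, *freeze* each point of generation $t<T$ that lies outside $A_t$: it draws a splitting factor as usual, but its children are copies of itself. Call the points of generation $T$ *leaves*. Since the sets $A_t$ decrease, the descendants of a frozen point never move and lie outside $A_T$. All other points evolve as before. Thus $O_i$ is the number of leaves of the $i$-th family that lie in $A_T$.

Points now split regardless of their positions, so we may draw the family trees first and condition on them. If a point $\mathbf X$ of generation $t<T$ has density $f$, then so does its $j$-th child $\mathbf Y$, because by (2)

$$\mathbb P(\mathbf Y\in B)=\underbrace{\mathbb P(\mathbf X\in B\cap A_t)}_{\mathbf X\text{ runs the chain}}+\underbrace{\mathbb P(\mathbf X\in B\setminus A_t)}_{\mathbf X\text{ is frozen}}=\mathbb P(\mathbf X\in B). \tag{5}$$

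The roots have density $f$, hence so does every leaf. If the $i$-th family has $L_i$ leaves, this gives

$$\mathbb E[O_i\mid\text{trees}]=\ell\,L_i. \tag{6}$$

Passing to generation $t+1$ multiplies the expected number of points by $1/\varrho_{t+1}$, so $\mathbb E[L_i]=1/w$. Therefore $W_i=wO_i$ has mean $\ell$.

The families evolve independently and by the same rules, so the bounded variables $W_1,\ldots,W_M$ are iid. Substituting $N_0=M\varrho_1$ in (3) and (4) gives

$$\widehat\ell=\frac1M\sum_{i=1}^MW_i,\qquad \widehat V=\frac1M\cdot\frac1{M-1}\sum_{i=1}^M(W_i-\widehat\ell\,)^2 .$$

The sample mean and sample variance of an iid sample are unbiased. Hence $\mathbb E[\widehat\ell\,]=\ell$ and $\mathbb E[\widehat V]=\mathrm{Var}(W_1)/M=\mathrm{Var}(\widehat\ell\,)$. □

The frozen points exist only in the proof and are never simulated.

**Example 3.1** (A periodic chain) Let $f$ be uniform on $\{0,1,2\}$, $S(x)=x$, $(\gamma_1,\gamma_2)=(1,2)$ and $\varrho_2=1/3$. Let $\kappa_1$ interchange the states 1 and 2. There are three equally likely families:

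| Root | Leaf 1 | Leaf 2 | Leaf 3 | $W_i$ |
|---|---|---|---|---|
| 0 (frozen) | 0 | 0 | 0 | 0 |
| 1 | 2 | 1 | 2 | 2/3 |
| 2 | 1 | 2 | 1 | 1/3 |

The leaves are completely dependent, but with the frozen row included each of them is uniform on $\{0,1,2\}$. Accordingly, $W_i$ has mean $1/3=\ell$.

Botev and Kroese remark that GS degenerates to crude Monte Carlo when the chains do not move. Identity (6) shows that this is the worst case.

**Proposition 3.2** (Worst-case variance) *In the setting of Sect. 2,*

$$\mathrm{Var}(\widehat\ell\,)\le\frac{w^2\,\mathbb E[L_1^2]\,\ell-\ell^2}{M}.$$

*The bound does not depend on the kernels and is attained when every $\kappa_t$ is the identity kernel. If $1/\varrho_2,\ldots,1/\varrho_T$ are integers, it equals $\ell(1-\ell)/M$, the variance of crude Monte Carlo with $M$ samples.*

*Proof* Since $0\le O_1\le L_1$, identity (6) gives $\mathbb E[O_1^2]\le\mathbb E[L_1O_1]=\ell\,\mathbb E[L_1^2]$. Insert this in $\mathrm{Var}(\widehat\ell\,)=(w^2\mathbb E[O_1^2]-\ell^2)/M$. The distribution of $L_1$ depends only on $\varrho_2,\ldots,\varrho_T$. With identity kernels every leaf equals its root, so $O_1\in\{0,L_1\}$ and equality holds. With integer splitting factors, $L_1=1/w$. □

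This comparison is for equal numbers of roots, not for equal simulation effort.

## 4 Comparison with earlier proofs

The proof of Botev and Kroese expands $N_T$ as a sum, over $T$-fold multi-indices, of products of $T$ indicators. The mean of each term is an integral over all the chain states on a line of descent, and these variables are eliminated one at a time. Freezing replaces the product by the single indicator that a leaf lies in $A_T$, and (5) shows that its mean is $\ell$.

An argument by conditioning has to follow two things through the levels: the probability that a line is still alive, and the distribution of its current point given that it is. The product rule then reassembles $\ell$ from the ratios $\ell(\gamma_{t+1})/\ell(\gamma_t)$. In Sect. 3 we never condition on survival, and $\ell$ is never factorized.

The shortest other route we know is the standard first-moment recursion of Feynman–Kac theory, adapted to GS. Let $\mathcal X_t$ denote the surviving points of generation $t$. One strengthens the claim to

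$$\mathbb E\sum_{\mathbf X\in\mathcal X_t}h(\mathbf X)=\frac{M}{\varrho_2\cdots\varrho_t}\int_{A_t}h f\,d\mu\qquad\text{for all }t\text{ and all measurable }h\ge0. \tag{7}$$

To pass from $t$ to $t+1$, one conditions on $\mathcal X_t$ and applies (7) to the new test function

$$\mathbf x\mapsto\sum_{j\ge1}\mathbb P(s\ge j)\int_{A_{t+1}}h(\mathbf y)\,\kappa_t^j(d\mathbf y\mid\mathbf x).$$

The resulting sum of double integrals is then evaluated using stationarity, the nesting of the sets and the tail-sum formula for $\mathbb E[s]$. This argument is also short, and the gain over it lies more in machinery than in length. Section 3 needs no test functions, no induction hypothesis about a random population, and no formula that combines branching, movement and selection. Its inductive step is that a child has the same distribution as its parent.

The proof also yields more than (7) records, since it gives the distribution of every point conditionally on the tree. Summing over generation $t$ recovers (7), and the conditional form is what proves Proposition 3.2.

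## 5 Conclusions and suggestions for future work

When discarded points are frozen, the GS estimator becomes a scaled count of hits in a dependent sample from $f$. Each assumption then has one role. The nesting of the level sets ensures that freezing does not change the output. Stationarity ensures that children have density $f$. The means of the splitting factors give the expected number of leaves, and the independence of the families gives the variance estimate.

The argument requires that the tree and the levels can be fixed before the positions are drawn. It therefore does not apply as it stands to the fixed effort and adaptive variants of GS, which also lie outside the original theorem. The fixed effort estimator is known to be unbiased, and it would be interesting to find an equally direct explanation in that case.
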